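# A geometric characterization of the feasible sets that admit bounded dual augmented Lagrangian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed quasinormality (RQN), which is equivalent to the local error bound, is the weakest constraint qualification that bounds the dual sequences of the safeguarded augmented Lagrangian method. When it fails, one may try to write the same feasible set with other constraints. We determine when this can succeed. A compact subset of $\mathbb R^n$ can be described by finitely many $C^1$ constraints, without additional variables, so that RQN holds at all its points if, and only if, it is subsmooth and its tangent cone is a piecewise uniformly continuous function of the point. The constraints can then be chosen so that, near the set, their largest violation equals the distance to the set up to a factor arbitrarily close to one. For semialgebraic sets, piecewise uniform continuity means that the tangent cones have finitely many limits at each point. We also characterize the sets on which the Mangasarian-Fromovitz condition can be attained at a given point, and the compact subsmooth semialgebraic sets on which AL-regularity can be attained everywhere. In particular, there is a convex body in $\mathbb R^3$ for which suitable constraints make every feasible limit point of the method a KKT point, but no finite system of $C^1$ constraints guarantees bounded dual sequences.

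## 1 Introduction

Most methods for smooth nonlinear programming compute Lagrange multiplier estimates together with the primal iterates, and their stability depends on these estimates staying bounded. For the safeguarded augmented Lagrangian method [1], Andreani, Haeser, Schuverdt and Secchin [4] proved boundedness under relaxed quasinormality (RQN). This condition is implied by the Mangasarian-Fromovitz constraint qualification (MFCQ) and, more generally, by the constant rank of the subspace component condition (CRSC [5]). Andreani, Haeser, Prado and Secchin [3] then showed, for constraints with locally Lipschitz gradients, that RQN is equivalent to the local error bound and that no weaker condition suffices. Composite problems and other safeguarding rules are studied in [7, 15].

This settles the matter for a given system of constraints. However, a constraint qualification depends on the functions chosen to describe the feasible set: $x=0$ satisfies RQN and $x^2=0$ does not. It is observed in [4] that pre-processing sometimes removes degeneracy. We ask how far this can go. *Which feasible sets can be described so that the dual sequences are bounded, and for which sets is every description bound to fail?*

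The results we know answer other questions. Facial reduction turns CRSC into MFCQ [5], but it starts from a description that is already good. Perturbing semialgebraic inequalities yields MFCQ [9], but it changes the set. Characterizations that do not refer to a description exist for $C^1$ manifolds [13] and for sets given by one nondegenerate Lipschitz inequality [10]. Two necessary conditions for our problem are also familiar. The tangent cones must be polyhedral, and the set must be subsmooth, a weak form of convexity [6, 22]. We will see that these two conditions together are not sufficient.

Our main theorem gives a complete answer for finitely many $C^1$ constraints in the original variables, around any compact part of any closed set. RQN can be attained exactly when the set is subsmooth and splits into finitely many pieces on which the tangent cone varies uniformly continuously. Polyhedrality is not assumed; it follows. Moreover, whenever RQN can be attained, the constraint violation can be made almost equal to the distance to the set. The resulting dual bounds contain no constant that depends on the set.

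The same approach locates the other classical conditions. Up to a change of description, RQN differs from MFCQ at a point only by allowing the dimension of the tangent cone to drop there. For compact subsmooth semialgebraic sets, polyhedral tangent cones are exactly what is needed to attain AL-regularity [2] everywhere, which makes all feasible limit points of the method KKT points. So the gap between stationarity and dual boundedness, which motivated [4], cannot always be closed by reformulating the constraints.

Section 2 collects definitions and known facts. Section 3 proves the characterization, its consequences for the method and its semialgebraic form. Section 4 treats smoother and computable descriptions, and interior point methods. Section 5 deals with other constraint qualifications, and Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, $z_+$ is the positive part of $z$, and $\nabla c$ is the transposed Jacobian of $c$. Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty and closed, and $d(x)=\operatorname{dist}(x,\Omega)$. For $x\in\Omega$, $T(x)$ is the Bouligand tangent cone and $N(x)=T(x)^\circ$ is its polar, the regular normal cone. The projection onto a closed convex cone $P$ is $\Pi_P$.

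## 2 Preliminaries

A *description* of $\Omega$ is a $C^1$ map $c=(h,g)\colon\mathbb R^n\to\mathbb R^m\times\mathbb R^p$ such that $\Omega$ is the feasible set of

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0. \tag{P}$$

The objective $f$ is always $C^1$. We write $\nu(x)=\|(h(x),g(x)_+)\|$, and $\pi=(\lambda,\mu)$ denotes an element of $\mathbb R^m\times\mathbb R^p_+$. For $x\in\Omega$, let

$$\mathcal K(x)=\{\nabla c(x)\pi\mid \mu^Tg(x)=0\}\subseteq N(x).$$

The method of [1], as studied in [4], is the following.

**Algorithm 1.** Fix $\tau\in(0,1)$, $\gamma>1$ and a compact box in $\mathbb R^m\times\mathbb R^p_+$ that contains the origin. A *run* uses some $\rho_1>0$ and tolerances $\varepsilon_k\to0$. Iteration $k$ has two steps.

1. Choose $(\bar\lambda^k,\bar\mu^k)$ in the box and find $x^k$ with $\|\nabla f(x^k)+\nabla c(x^k)\pi^k\|\le\varepsilon_k$, where
$$\lambda^k=\bar\lambda^k+\rho_kh(x^k),\qquad \mu^k=[\bar\mu^k+\rho_kg(x^k)]_+ .$$
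2. Let $E_k=\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|_\infty$. If $k=1$ or $E_k\le\tau E_{k-1}$, keep $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.

**Definition 1** ([4]). A description satisfies *RQN* at $\bar x\in\Omega$ if there are no $\pi\ne0$ with $\nabla c(\bar x)\pi=0$ and no sequence $x^k\to\bar x$ with the following two properties.

1. $\lambda_ih_i(x^k)>0$ when $\lambda_i\ne0$, and $g_j(x^k)>0$ when $\mu_j>0$.
2. The violations $|h_i(x^k)|$ and $g_j(x^k)_+$ of all other constraints are $o(w_k)$, where $w_k$ is the smallest violation among the constraints in item 1.

Let $e(x)$ be the largest value of $\|\nabla c(z)-\nabla c(z')\|$ for $z,z'$ within distance $d(x)$ of $x$. Then $e(x)\to0$ as $x\to\bar x\in\Omega$. If $y$ is a point of $\Omega$ nearest to $x$, the mean value theorem gives

$$\pi^Tc(x)\le\pi^T(c(x)-c(y))\le\big(\|\nabla c(x)\pi\|+e(x)\|\pi\|\big)\,d(x). \tag{1}$$

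In the next lemma, the equivalence of (a)–(c) is due to [3] when the gradients are locally Lipschitz, and (d) is a known dual form of the error bound (see [22]). We include a proof because we need the $C^1$ case.

**Lemma 1.** *For a description of $\Omega$ and $\bar x\in\Omega$, the following are equivalent.*

*(a) RQN holds at $\bar x$.*

*(b) There is $\sigma>0$ with $\|\nabla\nu(x)\|\ge\sigma$ for all $x\notin\Omega$ near $\bar x$.*

*(c) There is $\kappa$ with $d(x)\le\kappa\nu(x)$ for all $x$ near $\bar x$.*

*(d) There is $\kappa$ such that, for all $y\in\Omega$ near $\bar x$, every $v\in N(y)$ equals $\nabla c(y)\pi$ for some $\pi$ with $\mu^Tg(y)=0$ and $\|\pi\|\le\kappa\|v\|$.*

*Proof.* (a)⇒(b). Suppose that $x^k\to\bar x$, $x^k\notin\Omega$ and $\nabla\nu(x^k)\to0$. Along a subsequence, $(h(x^k),g(x^k)_+)/\nu(x^k)$ converges to a unit vector $\pi$, and $\nabla c(\bar x)\pi=0$. The constraints in the support of $\pi$ are eventually violated with the required sign by amounts comparable to $\nu(x^k)$. The other violations are $o(\nu(x^k))$. So RQN fails.

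(b)⇒(c). Suppose that $\nu(x)<\sigma d(x)/2$ with $x$ close to $\bar x$. A global minimizer $z$ of $\nu+\frac\sigma2\|\cdot-x\|$ satisfies $\|z-x\|<d(x)$. Hence $z\notin\Omega$ and $\|\nabla\nu(z)\|\le\sigma/2$, contrary to (b).

(c)⇒(a). For $\pi$ and $x^k$ as in Definition 1, $\pi^Tc(x^k)$ is eventually at least a fixed positive multiple of $\nu(x^k)>0$. By (1) it is $o(d(x^k))$, contrary to (c).

(c)⇒(d). Let $A$ be the active set at $y$, let $u\in\mathbb R^n$, and let $y_t\in\Omega$ be nearest to $y+tu$. Since $v^T(y_t-y)\le o(t)$, we have $t\,v^Tu\le\|v\|\,d(y+tu)+o(t)$. Using (c) and letting $t\downarrow0$ gives

$$v^Tu\le\kappa\|v\|\,\big\|\big(\nabla h(y)^Tu,\,(\nabla g_A(y)^Tu)_+\big)\big\| .$$

The right-hand side is the support function of the compact convex set of vectors $\nabla c(y)\pi$ allowed in (d). Hence $v$ belongs to that set.

(d)⇒(c). Let $x\notin\Omega$ be close to $\bar x$ and let $y\in\Omega$ be nearest to $x$. Apply (d) to $v=(x-y)/d(x)\in N(y)$. Then

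$$d(x)=\pi^T\nabla c(y)^T(x-y)\le\pi^Tc(x)+\kappa e(x)d(x)\le\kappa\nu(x)+\kappa e(x)d(x),$$

and $\kappa e(x)\le1/2$ near $\bar x$. ∎

Replacing $h=0$ by $\pm h\le0$ does not change $\nu$, so it does not affect RQN.

**Remark 1.** It is enough to describe $\Omega$ locally. Suppose that $C^1$ constraints $h=0$, $g\le0$ define $\Omega$ inside a bounded open neighbourhood $U$ of a compact set $C$. Take an open set $V\supseteq C$ with $\bar V\subseteq U$. For a closed set $A$, let $\psi_A\ge0$ be a smooth function with zero set $A$, and put $\chi=\psi_{U^c}/(\psi_{U^c}+\psi_{\bar V})$. Then

$$\chi h=0,\qquad \chi g\le0,\qquad \psi_{\Omega\cup\bar V}-\psi_{V^c}\le0$$

is a description of $\Omega$. On $V$ it consists of the original constraints and one inactive inequality.

We now turn to notions that involve only the set. For closed cones $P$ and $Q$, let

$$D(P,Q)=\max_{\|u\|\le1}|\operatorname{dist}(u,P)-\operatorname{dist}(u,Q)| .$$

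This is the Hausdorff distance between their intersections with the unit ball, and it makes the closed cones a compact metric space. For convex cones, $D(P^\circ,Q^\circ)=D(P,Q)$ [20].

Following [6], we call $\Omega$ *subsmooth* at $\bar x\in\Omega$ if for each $\varepsilon>0$ we have $v^T(y-x)\le\varepsilon\|v\|\|y-x\|$ for all $x,y\in\Omega$ close enough to $\bar x$ and all $v\in N(x)$. Convex sets are subsmooth at all their points.

**Definition 2.** Let $C\subseteq\Omega$ be compact. We say that $\Omega$ is *finitely regular around $C$* if there is an open set $W\supseteq C$ such that

1. $\Omega$ is subsmooth at every point of $\Omega\cap W$;
2. $\Omega\cap W$ is the union of finitely many sets $S_1,\dots,S_r$, on each of which $x\mapsto T(x)$ is uniformly continuous.

No regularity is required of the pieces $S_i$.

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon\mathbb R_+\to\mathbb R_+$ that vanishes exactly at $0$. It is subadditive, $\omega(t)/t$ is nonincreasing, and $\int_0^t\omega\ge t\omega(t)/2$. A map is *$\omega$-continuous* if the distance between its values at $x$ and $y$ is at most a constant times $\omega(\|x-y\|)$.

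Every bounded nondecreasing function that tends to $0$ at $0$ lies below a modulus, and subsmoothness is uniform on compact sets. Hence finite regularity is equivalent to the existence of a bounded open set $W\supseteq C$, finitely many pieces $S_i$ with union $\Omega\cap W$, a modulus $\omega$ and a constant $M$ such that

$$v^T(y-x)\le M\|v\|\,\omega(\|y-x\|)\,\|y-x\|\qquad(x,y\in\Omega\cap W,\ v\in N(x)), \tag{2}$$

$$D(T(x),T(y))\le M\omega(\|x-y\|)\qquad(x,y\in S_i,\ i=1,\dots,r). \tag{3}$$

Passing to the limit in (2) shows that the graph of $N$ is closed over $\Omega\cap W$. Thus $\Omega$ is Clarke regular there, and $T(x)=N(x)^\circ$ [18, Chapter 6]. Under (2), we may therefore replace $T$ by $N$ in (3).

## 3 Main results

To build constraints from the geometry, we first select normal vectors that depend regularly on the normal cone. The averaging below is modelled on the Steiner point of a convex body.

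**Lemma 2.** *Let $a$ be a unit vector and $\theta\in(0,1)$. There is a Lipschitz map $s_a$ from the closed convex cones to $\mathbb R^n$ such that*

$$s_a(P)\in P,\qquad\|s_a(P)\|\le1+\theta,\qquad s_a(P)^Tu\ge a^Tu\quad\text{for all }u\in P .$$

*Proof.* Let $s_a(P)$ be the mean of $\Pi_P\xi$ over the ball $\|\xi-a\|\le\theta$. The first two properties are clear. The third follows by averaging $(\Pi_P\xi)^Tu\ge\xi^Tu$, which holds because $\xi-\Pi_P\xi\in P^\circ$.

The map $\Pi_P$ is the gradient of $q_P=\frac12\operatorname{dist}(\cdot,P^\circ)^2$, and $|q_P(\xi)-q_Q(\xi)|\le\|\xi\|^2D(P,Q)$. The divergence theorem on the ball gives

$$\|s_a(P)-s_a(Q)\|\le\frac n\theta(1+\theta)^2D(P,Q).\qquad∎$$

Next we realize a field of normals as the gradient of a valid inequality. We use two classical results, for a nonempty set $Z\subseteq\mathbb R^n$.

* **Whitney–Glaeser theorem** [12, 21]. Suppose that $v\colon Z\to\mathbb R^n$ is $\omega$-continuous and that $|v(z)^T(z'-z)|$ is at most a constant times $\omega(\|z'-z\|)\|z'-z\|$. Then some $G\in C^1(\mathbb R^n)$ with $\omega$-continuous gradient has $G=0$ and $\nabla G=v$ on $Z$.
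* **Regularized distance** [19, Chapter VI]. There is a function $\delta$, smooth off $\bar Z$, that lies between two positive multiples of $\operatorname{dist}(\cdot,Z)$ and for which $\|\nabla\delta\|$ and $\operatorname{dist}(\cdot,Z)\|\nabla^2\delta\|$ are bounded.

**Lemma 3.** *Assume (2). Let $\emptyset\ne Z\subseteq\Omega\cap W$, and let $v\colon Z\to\mathbb R^n$ be bounded and $\omega$-continuous, with $v(z)\in N(z)$. Then there is $q\in C^1(\mathbb R^n)$ with $\omega$-continuous gradient such that $q=0$ and $\nabla q=v$ on $Z$, and*

$$q(y)\le-t\,\omega(t)\quad\text{for all }y\in\Omega\cap W,\text{ where }t=\operatorname{dist}(y,Z). \tag{4}$$

*Proof.* For $z,z'\in Z$, (2) bounds $v(z)^T(z'-z)$ from above. The matching lower bound follows from

$$v(z)^T(z'-z)=-v(z')^T(z-z')+(v(z)-v(z'))^T(z'-z).$$

Let $G$ be the Whitney–Glaeser extension. For $y\in\Omega\cap W$ and $z\in Z$, Taylor's formula at $z$ and (2) give $G(y)\le M'\omega(\|y-z\|)\|y-z\|$ for a constant $M'$. Hence $G(y)\le M't\omega(t)$.

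Put $H(x)=\int_0^{\delta(x)}\omega$. This function is $C^1$, with gradient $\omega(\delta)\nabla\delta$ off $\bar Z$ and zero gradient on $\bar Z$. To see that $\nabla H$ is $\omega$-continuous, let $\ell=\|x-x'\|$ and $s=\operatorname{dist}(x,Z)$. If $\ell\ge s/2$, both gradients are $O(\omega(\ell))$. If $\ell<s/2$, then

$$\|\nabla H(x)-\nabla H(x')\|=O\big(\omega(\ell)+\omega(s)\,\ell/s\big)=O(\omega(\ell)).$$

Finally, $H\ge\delta\omega(\delta)/2$, so $H(y)$ is at least a fixed positive multiple of $t\omega(t)$. Thus $q=G-M''H$ has all the required properties when $M''$ is large. ∎

**Theorem 1.** *Let $C\subseteq\Omega$ be compact. The following are equivalent.*

*(a) Some description of $\Omega$ satisfies RQN at every point of $C$.*

*(b) $\Omega$ is finitely regular around $C$.*

*(c) For each $\varepsilon\in(0,1)$, $\Omega$ has a description by inequalities $g\le0$ such that*

$$(1-\varepsilon)\,d(x)\le\|g(x)_+\|_\infty\le d(x)\quad\text{for all $x$ in a neighbourhood of }C. \tag{5}$$

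*Proof.* (c)⇒(a) is contained in Lemma 1.

(a)⇒(b). We may assume that there are only inequalities. By compactness, Lemma 1(d) holds with a single $\kappa$ on $\Omega\cap W$ for some bounded open set $W\supseteq C$. Let $\omega$ be a modulus of continuity of $\nabla g$ on a ball containing $W$.

Take $x,y\in\Omega\cap W$ and $v\in N(x)$, and write $v=\nabla g(x)\mu$ as in Lemma 1(d). Then

$$0\ge\mu^T(g(y)-g(x))\ge v^T(y-x)-\kappa\|v\|\,\omega(\|y-x\|)\|y-x\|,$$

which is (2).

Partition $\Omega\cap W$ according to the set of active constraints. If $x$ and $y$ lie in the same piece, then $\nabla g(y)\mu\in\mathcal K(y)\subseteq N(y)$, and so

$$\operatorname{dist}(v,N(y))\le\kappa\|v\|\,\omega(\|x-y\|).$$

Exchanging $x$ and $y$ gives $D(N(x),N(y))\le\kappa\,\omega(\|x-y\|)$. This is (3).

(b)⇒(c). Assume (2) and (3), with nonempty pieces. Fix $\theta\in(0,1)$ and a finite set $\mathcal E$ of unit vectors such that $\max_{a\in\mathcal E}a^Tu\ge(1-\theta)\|u\|$ for all $u$. For each piece $S_i$ and each $a\in\mathcal E$, define

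$$v_{i,a}(z)=\frac{s_a(N(z))}{1+\theta},\qquad z\in S_i .$$

By Lemma 2 and (3), this is an $\omega$-continuous field of normals of length at most one. Let $g_{i,a}$ be the function given by Lemma 3, and let $g$ collect these finitely many functions. Choose $M_1\ge1$ so that $M_1\omega$ is a modulus of continuity of each $\nabla g_{i,a}$.

Let $U=\{x\mid\operatorname{dist}(x,C)<\eta\}$, where $\eta$ is so small that $W$ contains the $2\eta$-neighbourhood of $C$. Take $x\in U$, put $d=d(x)<\eta$, and let $y\in\Omega$ be nearest to $x$. Then $y\in W$ and $x-y\in N(y)$.

For the lower bound, choose $i$ with $y\in S_i$ and $a\in\mathcal E$ with $a^T(x-y)\ge(1-\theta)d$. Since $g_{i,a}(y)=0$, the last property in Lemma 2 gives

$$g_{i,a}(x)\ge v_{i,a}(y)^T(x-y)-M_1\omega(d)\,d\ge\Big(\frac{1-\theta}{1+\theta}-M_1\omega(\eta)\Big)d .$$

For the upper bound, take any $i$ and $a$, and let $t=\operatorname{dist}(y,S_i)$. Then $\|\nabla g_{i,a}(y)\|\le1+M_1\omega(t)$, and (4) gives

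$$g_{i,a}(x)\le-t\omega(t)+\big(1+M_1\omega(t)+M_1\omega(d)\big)d .$$

The term $\omega(t)(M_1d-t)$ is positive only if $t<M_1d$, so it is at most $M_1^2\omega(d)d$. Therefore

$$g_{i,a}(x)\le\big(1+2M_1^2\omega(\eta)\big)d .$$

Choose first $\theta$ and then $\eta$ small enough, and divide $g$ by $1+2M_1^2\omega(\eta)$. We obtain (5) on $U$. In particular, $g\le0$ defines $\Omega$ inside $U$, and Remark 1 completes the proof. ∎

By Lemma 1(d), the tangent cones of a finitely regular set are polyhedral near $C$. The next theorem shows that finite regularity is the exact dividing line for Algorithm 1. The run in part (b) adapts the minimality argument of [3].

**Theorem 2.** *Let $C\subseteq\Omega$ be compact.*

*(a) Suppose that $\Omega$ is finitely regular around $C$, and use a description satisfying (5). For every objective, every run of Algorithm 1 and every subsequence with $\lim_{k\in K}x^k=\bar x\in C$,*

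$$\limsup_{k\in K}\big(\|\mu^k\|^2-\|\bar\mu^k\|^2\big)\le\frac{\|\nabla f(\bar x)\|^2}{(1-\varepsilon)^2}.$$

*(b) Suppose that it is not. Then for every description there is $\bar x\in C$ with the following two properties.*

* *For some objective and some run, $x^k\to\bar x$ and $\|\pi^k\|\to\infty$.*
* *For every $M$, there are points $y$ arbitrarily close to $\bar x$ that minimize over $\Omega$ a convex quadratic $f$ with $\|\nabla f(y)\|=1$, and that have no Lagrange multiplier of norm at most $M$.*

*Proof.* (a) Let $\Delta^k=\mu^k-\bar\mu^k$. We have $\Delta^k_j=\rho_kg_j(x^k)$ whenever $\mu_j^k>0$, and in particular whenever $g_j(x^k)>0$. Thus

$$(\mu^k)^T\Delta^k=\rho_k(\mu^k)^Tg(x^k),\qquad\rho_k\|g(x^k)_+\|_\infty\le\|\Delta^k\| .$$

For large $k\in K$, (1) and (5) give $(\mu^k)^T\Delta^k\le\alpha_k\|\Delta^k\|$, where

$$\alpha_k=\frac{\|\nabla g(x^k)\mu^k\|+e(x^k)\|\mu^k\|}{1-\varepsilon}.$$

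Hence

$$\|\mu^k\|^2-\|\bar\mu^k\|^2=2(\mu^k)^T\Delta^k-\|\Delta^k\|^2\le\alpha_k^2 .$$

Along $K$ we have $\nabla g(x^k)\mu^k\to-\nabla f(\bar x)$ and $e(x^k)\to0$, and $\bar\mu^k$ is bounded. So $\{\mu^k\}_{k\in K}$ is bounded, and the estimate follows.

(b) By Theorem 1, RQN fails at some $\bar x\in C$. Lemma 1 gives infeasible points $z^l\to\bar x$ with $\nabla\nu(z^l)\to0$. Choose $t_l\to\infty$ with $t_l\nabla\nu(z^l)\to0$, and put $r_l=t_l/\nu(z^l)$. After passing to a subsequence, $r_{l+1}\ge\gamma r_l$, and the largest violation at $z^{l+1}$ is at most $\tau$ times that at $z^l$.

Take $f=0$, $(\bar\lambda^k,\bar\mu^k)=0$, $x^{2l-1}=x^{2l}=z^l$ and $\rho_{2l-1}=\rho_{2l}=r_l$. The test in Step 2 fails exactly at the even iterations. So this is a run, with tolerances $t_l\|\nabla\nu(z^l)\|$, and its dual iterates have norm $t_l\to\infty$.

For the second property, note that the proof of (d)⇒(c) in Lemma 1 uses only the normals $(x-y)/d(x)$. Such a normal is $-\nabla f(y)$ for $f=\|\cdot-x\|^2/(2d(x))$, and $y$ minimizes this $f$ over $\Omega$. If all these problems near $\bar x$ had multipliers of norm at most $M$, RQN would hold. ∎

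The second property in (b) concerns exact multipliers, so it does not depend on the algorithm.

For semialgebraic sets, finite regularity can be tested point by point. Let $\mathcal L(x)$ be the set of all limits of sequences $T(x^k)$ with $x^k\in\Omega$ and $x^k\to x$. We use standard facts of semialgebraic geometry from [8].

**Theorem 3.** *Let $\Omega$ be semialgebraic and $C\subseteq\Omega$ compact. Some description of $\Omega$ satisfies RQN on $C$ if, and only if, at every $x\in\Omega$ in a neighbourhood of $C$ the set $\Omega$ is subsmooth and $\mathcal L(x)$ is finite.*

*Proof.* Necessity follows from Theorem 1, because each piece in Definition 2 contributes at most one cone to $\mathcal L(x)$.

Conversely, let $X$ be a compact semialgebraic neighbourhood of $C$ in $\Omega$ on which the two conditions hold. We first partition $X$ into finitely many semialgebraic sets on which $T$ is continuous. This is a case of generic continuity [11], and the argument is short.

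Let $S\subseteq X$ be a cell. For each $u\in\mathbb Q^n$, the semialgebraic function $x\mapsto\operatorname{dist}(u,T(x))$ on $S$ is continuous outside a nowhere dense subset. By Baire's theorem, all these functions are continuous at a dense set of points of $S$. They are 1-Lipschitz in $u$, so $T|_S$ is continuous at those points. The discontinuity set of $T|_S$ is therefore semialgebraic with empty interior in $S$, and has smaller dimension than $S$. Induction on the dimension gives the partition.

Triangulate $X$ compatibly with this partition. Let $S$ be the image of an open simplex and let $x\in\bar S$. There is a decreasing base of neighbourhoods $V_k$ of $x$ in $\bar S$ such that every $S\cap V_k$ is connected. The set of limits of $T|_S$ at $x$ is

$$\bigcap_k\overline{\{T(y)\mid y\in S\cap V_k\}} .$$

As a decreasing intersection of nonempty compact connected sets, it is nonempty and connected. It lies in the finite set $\mathcal L(x)$, so it is a single cone. Thus $T|_S$ has a limit at every point of the compact set $\bar S$, and is uniformly continuous. Hence $\Omega$ is finitely regular around $C$, and Theorem 1 applies. ∎

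**Example 1.** Subsmoothness cannot be omitted. On $\{x\in\mathbb R^2\mid x_2(x_2-x_1^2)=0\}$ the tangent cone is a continuously varying line. Subsmoothness fails at the origin, as shown by $x=(t,0)$, $y=(t,t^2)$ and $v=(0,1)$.

**Example 2.** Theorem 3 is false for general closed sets. Let $\Omega$ be the epigraph of a convex function on $\mathbb R$ whose derivative jumps at every rational. Each $\mathcal L(x)$ has at most four elements: $\mathbb R^2$, $T(x)$ and two half-planes. Cover an arc of the boundary by finitely many pieces. The corners belonging to one piece are dense in some subarc. One of them is then a limit of other corners of that piece, whose tangent cones tend to a half-plane. So $T$ is discontinuous on that piece, and no description satisfies RQN at any boundary point.

## 4 Extensions

Complexity estimates usually require Lipschitz or Hölder gradients. The proof of Theorem 1 loses nothing in the modulus, so it covers these classes too.

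**Theorem 4.** *Let $C\subseteq\Omega$ be compact and $\alpha\in(0,1]$. Then $\Omega$ has a description with locally $\alpha$-Hölder gradients that satisfies RQN on $C$ if, and only if, (2) and (3) hold around $C$ with $\omega(t)=t^\alpha$. In that case (5) can be attained in the same class.*

*Proof.* The proof of (a)⇒(b) in Theorem 1 gives (2) and (3) with the modulus of $\nabla g$. The proof of (b)⇒(c) produces functions with $\omega$-continuous gradients. Remark 1 only multiplies them by a smooth function and adds a smooth constraint. ∎

For $\alpha=1$, the criterion is prox-regularity together with a piecewise Lipschitz tangent cone.

For semialgebraic sets the construction is effective, although we make no claim about its cost.

**Theorem 5.** *Let $\Omega$ be semialgebraic and finitely regular around a compact set $C\subseteq\Omega$. Then the functions in (5) can be chosen semialgebraic. Moreover, there is an algorithm that takes a closed set $\Omega$ and a compact set $C\subseteq\Omega$, given by semialgebraic formulas with rational coefficients, decides whether some description satisfies RQN on $C$, and returns one if so.*

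*Proof.* We repeat the proof of (b)⇒(c) in Theorem 1 with semialgebraic ingredients. By the proof of Theorem 3, $W$ and the pieces can be taken semialgebraic. We also shrink $U$ and choose $V$ to be finite unions of balls.

Replace $s_a(P)$ by $\Pi_Pa$. This has the three displayed properties of Lemma 2 and is uniformly continuous in $P$. The fields $v_{i,a}$ are then semialgebraic and extend continuously to $\bar S_i$.

A semialgebraic $C^1$ Whitney field on a closed semialgebraic set has a semialgebraic $C^1$ extension [17]. The regularized distance $\delta_A$ to a closed semialgebraic set $A$ can also be chosen semialgebraic [16].

The estimates use the moduli of the fields, of subsmoothness, and of the gradients of the extensions on a ball containing $W$. The smallest such bounds are semialgebraic functions of one variable that tend to zero. They are therefore at most a multiple of $t^\alpha$ for some rational $\alpha\in(0,1]$. With $\omega(t)=t^\alpha$, the correction in Lemma 3 is a multiple of $\delta^{1+\alpha}$, which is semialgebraic. In Remark 1 we take $\psi_A=\delta_A^2$, which is $C^1$. This proves the first statement.

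Subsmoothness is a first-order property over the reals. So is the finiteness of $\mathcal L(x)$. Indeed, by compactness of the space of cones, it is equivalent to

$$\exists\beta>0\ \ \forall\varepsilon>0\ \ \exists\eta>0\ \ \forall y,z\in\Omega\text{ within $\eta$ of }x:\quad D(T(y),T(z))\notin[\varepsilon,\beta].$$

By Tarski's theorem, the criterion of Theorem 3 is decidable.

Suppose that it holds, and regard the coefficients in a formula for a semialgebraic solution as variables. The coefficient vectors that define a description with a local error bound at every point of $C$ form a nonempty semialgebraic set defined over $\mathbb Q$. This set contains a point with algebraic coordinates. Hence some solution is defined by a first-order formula with rational coefficients, and enumerating and testing such formulas finds one. ∎

The descriptions of Theorem 1 also serve interior point methods that shift all constraints and reduce the shift at the same rate as complementarity. Dual boundedness for such methods is obtained in [14] under hypotheses that involve the objective. RQN alone is enough.

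**Theorem 6.** *Let $g\le0$ be a description that satisfies RQN at $\bar x$, say $d\le\kappa\|g_+\|_\infty$ near $\bar x$. Fix $\beta\ge0$ and $b\in\mathbb R^p$ with positive entries. Suppose that $x^k\to\bar x$, $t_k>0$, $s^k\ge0$, $\mu^k\ge0$, and*

$$g(x^k)+s^k=t_kb,\qquad(\mu^k)^Ts^k\le\beta t_k,\qquad\nabla f(x^k)+\nabla g(x^k)\mu^k\to0 .$$

*Then $\limsup_k b^T\mu^k\le\beta+\kappa\|b\|_\infty\|\nabla f(\bar x)\|$.*

*Proof.* We have $(\mu^k)^Tg(x^k)\ge t_k(b^T\mu^k-\beta)$, and $d(x^k)\le\kappa t_k\|b\|_\infty$ for large $k$. By (1),

$$b^T\mu^k\le\beta+\kappa\|b\|_\infty\big(\|\nabla g(x^k)\mu^k\|+e(x^k)\|\mu^k\|\big).$$

Since $b$ is positive and $e(x^k)\to0$, the sequence $\{\mu^k\}$ is bounded, and the estimate follows. ∎

For a description satisfying (5), one may take $\kappa=1/(1-\varepsilon)$.

## 5 Relationship with the sets described by other known CQs

We begin with stronger conditions. Recall that CRSC holds at $\bar x$ when the gradients of the equalities, together with those of the active inequalities for which $-\nabla g_j(\bar x)\in\mathcal K(\bar x)$, have constant rank near $\bar x$. CRSC implies RQN [4, Theorem 2], and it forces these inequalities to vanish on $\Omega$ near $\bar x$ [5].

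**Theorem 7.** *For $\bar x\in\Omega$, the following are equivalent.*

*(a) Some description satisfies MFCQ at $\bar x$.*

*(b) Some description satisfies CRSC at $\bar x$.*

*(c) $\Omega$ is finitely regular around $\{\bar x\}$, and $\dim T(x)$ is constant for $x\in\Omega$ near $\bar x$.*

*Proof.* (a)⇒(b) holds because MFCQ implies CRSC. For the rest, let $L(x)=N(x)\cap-N(x)$, so that $\dim T(x)=n-\dim L(x)$.

(b)⇒(c). Finite regularity follows from Theorem 1. Since $N(\bar x)=\mathcal K(\bar x)$, the gradients that appear in CRSC span $L(\bar x)$. The corresponding functions vanish on $\Omega$ near $\bar x$, so their gradients at a nearby $x\in\Omega$ lie in $L(x)$. Hence $\dim L(x)\ge\dim L(\bar x)$. The reverse inequality holds near $\bar x$ because the graph of $N$ is closed.

(c)⇒(a). Let $Z$ be a small compact neighbourhood of $\bar x$ in $\Omega$. On $Z$ the map $L$ has closed graph and constant dimension, so it is continuous. Let $u_1,\dots,u_m$ be a basis of $L(\bar x)$. Apply Lemma 3, with a large enough modulus, to the fields $\Pi_{L(x)}u_i$. We obtain functions $h_i$ that vanish on $Z$ and have $\nabla h_i(\bar x)=u_i$.

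Take $g$ as in (5), and let $J$ be the set of active indices with $\nabla g_j(\bar x)\notin L(\bar x)$. If a nonnegative combination of vectors of $N(\bar x)$ lies in $L(\bar x)$, then so does each vector with a positive coefficient. Therefore the system $h=0$, $g_J\le0$ satisfies MFCQ at $\bar x$.

Near $\bar x$, this system holds on $\Omega$. Suppose that it also holds at points $x^k\notin\Omega$ with $x^k\to\bar x$. Let $y^k\in\Omega$ be nearest to $x^k$, and pass to a subsequence with $(x^k-y^k)/d(x^k)\to u$. From $h(x^k)=h(y^k)=0$ we get $u\perp L(\bar x)$. For each active $j\notin J$, it follows that

$$g_j(x^k)\le g_j(x^k)-g_j(y^k)=o(d(x^k)).$$

The other inequalities hold at $x^k$ for large $k$, and this contradicts (5). So the system defines $\Omega$ near $\bar x$, and Remark 1 applies. ∎

The tangent cones of a convex set all have the same dimension. So for convex sets, RQN can be attained at a point exactly when MFCQ can.

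We now consider weaker conditions. Guignard's condition at $\bar x$ is $N(\bar x)=\mathcal K(\bar x)$, and Abadie's condition is $T(\bar x)=\mathcal K(\bar x)^\circ$. Put

$$F(x)=\nabla h(x)h(x)+\nabla g(x)g(x)_+ .$$

*AL-regularity* holds at $\bar x$ if every limit of $\rho_kF(x^k)$, with $x^k\to\bar x$ and $\rho_k\to\infty$, lies in $\mathcal K(\bar x)$. It implies Abadie's condition, hence Guignard's. A feasible limit point of Algorithm 1 at which it holds is a KKT point [2].

**Theorem 8.** *Let $\Omega$ be compact and subsmooth at all its points.*

*(a) To any description one can add a single redundant $C^1$ inequality so that AL-regularity holds at every point where the original description satisfies Guignard's condition.*

*(b) Suppose that $\Omega$ is also semialgebraic. Then some description is AL-regular at all points of $\Omega$ if, and only if, every $T(x)$ is polyhedral. The same holds for Abadie's and for Guignard's condition.*

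*Proof.* (a) Splitting the equalities changes neither $F$ nor $\mathcal K$, so let the description be $g_1,\dots,g_p\le0$. Choose a modulus $\omega$ such that (2) holds on $\Omega$ with $M=1$, and such that $\omega$ is a modulus of continuity of each $\nabla g_j$ on an open ball containing $\Omega$.

*The new constraint.* Take a locally finite smooth partition of unity $\{\chi_i\}_{i\ge1}$ on $\mathbb R^n\setminus\Omega$ with compact supports. Let $d_i$ be a mollification of $d$ of radius $\eta_i$, where $\eta_i\le d/4$ and $\eta_i\|\nabla\chi_i\|\le2^{-i}d$ on the support of $\chi_i$. Put $\delta=\sum_i\chi_id_i$. Then $|\delta-d|\le d/4$, and

$$\nabla\delta=\sum_i\chi_i\nabla d_i+\sum_i(d_i-d)\nabla\chi_i .$$

At a point $x$, the first sum is an average of gradients $\nabla d(x')$ with $\|x'-x\|\le d(x)/4$. The second sum has norm at most $d(x)$.

Define $g_0=\int_0^{\delta}\sqrt\omega$ off $\Omega$, and $g_0=0$ on $\Omega$. This function is $C^1$. Off $\Omega$ we have $g_0\nabla g_0=\zeta\,\nabla\delta$, where

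$$\zeta=g_0\sqrt{\omega(\delta)}\ge\delta\,\omega(\delta)/2\ge d\,\omega(d)/4 .$$

From now on, $F$ refers to the enlarged description.

*A separation inequality.* Fix $R>3$. Let $x\notin\Omega$, write $d=d(x)$, and let $z\in\Omega$ satisfy $\|z-x\|\le Rd$. Each gradient $\nabla d(x')$ above is the unit normal $(x'-y')/d(x')$ at the nearest point $y'\in\Omega$, and $\|z-y'\|\le(R+2)d$. By (2),

$$\nabla d(x')^T(z-x)\le(R+2)\,d\,\omega((R+2)d)-d(x')+d/4 .$$

Since $d(x')\ge3d/4$, we get $\nabla\delta(x)^T(z-x)\le-d/4$ when $d$ is small.

For $j\ge1$, the inequality $g_j(z)\le0$ gives $\nabla g_j(x)^T(z-x)\le R^2d\,\omega(d)-g_j(x)$. Hence

$$g_j(x)_+\nabla g_j(x)^T(z-x)\le R^4d^2\omega(d)^2/4 .$$

Adding these estimates, we obtain, for all $d$ below a threshold that depends on $R$,

$$F(x)^T(z-x)\le-\frac{d^2\omega(d)}{16}+\frac{pR^4d^2\omega(d)^2}{4}<0 . \tag{6}$$

*Conclusion.* By (6), $F(x)\ne0$. Let $u=F(x)/\|F(x)\|$, and maximize

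$$u^T(z-x)-\tfrac3R\|z-x\|$$

over the points $z\in\Omega$ with $\|z-x\|\le Rd$. At a point nearest to $x$ the value exceeds $-2d$. When $\|z-x\|=Rd$ it is below $-3d$, by (6). So the maximum is attained at some $z$ with $\|z-x\|<Rd$, and the optimality condition gives $\operatorname{dist}(u,N(z))\le3/R$.

The graph of $N$ is closed and $R$ is arbitrary. Hence every limit of $F(x)/\|F(x)\|$ as $x\to\bar x\in\Omega$ lies in $N(\bar x)$, and so does every limit of $\rho_kF(x^k)$. Where $N(\bar x)=\mathcal K(\bar x)$, this is AL-regularity.

(b) Each of the three conditions gives $N(x)=\mathcal K(x)$, so $T(x)=N(x)^\circ$ is polyhedral. For the converse, by (a) it suffices to attain Guignard's condition everywhere.

The cone $N(x)$ is generated by the unit vectors on the extreme rays of $N(x)\cap L(x)^\perp$, together with the projections onto $L(x)$ of the coordinate vectors and their negatives. These generators form a semialgebraic subset of $\Omega\times\mathbb R^n$ with finite fibres. By cell decomposition, it is a finite union of graphs of continuous fields $v\colon S\to\mathbb R^n$ over locally closed sets $S$.

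For each such field, cover $S$ by countably many open balls $B_l$ with $S\cap\bar B_l$ compact and nonempty. Lemma 3, with a modulus depending on $l$, gives a function $q_l\le0$ on $\Omega$ with $q_l=0$ and $\nabla q_l=v$ on $S\cap\bar B_l$. Let $\chi_l$ be smooth, positive on $B_l$ and zero elsewhere. For small enough $\eta_l>0$, the series $q=\sum_l\eta_l\chi_lq_l$ converges in $C^1$. Then $q\le0$ on $\Omega$, while on $S$ we have $q=0$ and $\nabla q$ is a positive multiple of $v$.

These finitely many inequalities, together with $\psi_\Omega\le0$, describe $\Omega$ and give $\mathcal K(x)=N(x)$ everywhere. ∎

For compact subsmooth semialgebraic sets, Theorems 3, 7 and 8 give the three equivalences in Table 1.

| Tangent cones at every point of $\Omega$ | What a choice of constraints can attain |
|---|---|
| Finitely many limits and locally constant dimension | MFCQ or CRSC, at any prescribed point |
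| Finitely many limits | RQN and bounded dual sequences, at all points |
| Polyhedral | AL-regularity, Abadie's or Guignard's condition, at all points |

*Table 1: Constraint qualifications up to a change of description.*

The next two examples show that the three levels are distinct.

**Example 3.** The set $\{x\in\mathbb R^2\mid0\le x_1\le x_2^2,\ -1\le x_2\le1\}$ satisfies RQN at the origin [4, Example 1], and its active gradients are linearly independent elsewhere. Its tangent cone is a line at the origin and has dimension two at all other points. By Theorem 7, no description satisfies MFCQ or CRSC at the origin.

**Example 4.** Consider the semialgebraic convex body

$$\Omega=\Big\{x\in\mathbb R^3\ \Big|\ \sqrt{x_1^2+x_2^4}\le x_3\le1\Big\}.$$

Its tangent cone at the origin is $\{u\mid u_3\ge|u_1|\}$. At every other point, the active constraints are smooth and have linearly independent gradients. So all tangent cones are polyhedral. By Theorem 8, there is a description for which every feasible limit point of Algorithm 1 is a KKT point, whatever the objective.

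For $s\in\mathbb R$ and small $t>0$, the normal cone at $(st^2,\,t,\,t^2\sqrt{1+s^2})$ is the ray spanned by $(s,\,2t,\,-\sqrt{1+s^2})$. As $t\downarrow0$, different values of $s$ give different limits. Hence $\mathcal L(0)$ is infinite. By Theorems 2 and 3, every description of $\Omega$ violates RQN at the origin and admits a run with unbounded dual sequence.

## 6 Conclusions

Whether the dual augmented Lagrangian sequences can be bounded by a good choice of constraints is decided by two properties of the feasible set: subsmoothness and piecewise uniform continuity of the tangent cone. When both hold around a compact set, finitely many smooth inequalities reproduce the distance function there with arbitrarily small relative error. When either fails, no finite $C^1$ description in the original variables satisfies RQN on that set.

Our descriptions come from extension theorems and may use many constraints. It remains to find economical constructions for structured problems, and to obtain corresponding characterizations for $C^2$, polynomial and conic constraints.
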